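# Tight Bounds on the Data Needed to Orient Linear Gaussian Effects on Regular Relational Skeletons

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an independence oracle, relational bivariate orientation finds the direction of a dependency that crosses a many-to-many relationship. We determine how much data is needed in place of the oracle. We study acyclic linear Gaussian relational models with bounded parameters, observed once on a regular, locally tree-like skeleton of binary many-to-many relationships. Suppose that dependencies span at most $h$ hops and causal chains at most $g\ge h$ hops. We prove that orienting the effects of size $\varepsilon$ between entities takes $\Theta(\varepsilon^{-\kappa})$ entities in the worst case, where $\kappa=4\lfloor (g+h)/4\rfloor$. The lower bound holds for every algorithm, provided that two related entity classes have $\kappa/2$ attributes each. The upper bound needs no faithfulness assumption. If there are no dependencies within entities, the exponent is 4 for all $g$ and $h$.

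## 1 INTRODUCTION

Relational data can reveal causal directions that independent samples cannot. If the popularity of actors causes the success of movies, then two movies with a common actor have a common cause. If the direction is the opposite, then two actors in a common movie do. Maier et al. (2013a) turned this asymmetry into the *relational bivariate orientation* (RBO) rule, the most frequently used rule of their relational causal discovery (RCD) algorithm when it is applied first. Lee and Honavar (2016a,b) later showed that RCD is not complete and gave an algorithm that is complete under path semantics.

These guarantees assume perfect independence tests and a sufficiently large *hop threshold* $h$, the bound on the length of a dependency. They do not say how large a data set must be. There is a natural guess. An effect of size $\varepsilon$ gives two movies with a common actor a correlation of order $\varepsilon^2$, so about $\varepsilon^{-4}$ entities should suffice, whatever the value of $h$.

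We show that this guess is wrong and find the correct exponent. Our setting is that of linear Gaussian models with bounded parameters, on regular, locally tree-like skeletons of binary many-to-many relationships. Let $g\ge h$ bound the total number of hops on a causal chain, and put

$$\kappa=4\left\lfloor \frac{g+h}{4}\right\rfloor .$$

We construct two models, on $\kappa$ attributes, in which an effect of size $\varepsilon$ runs in opposite directions, and we prove that distinguishing them takes $\Omega(\varepsilon^{-\kappa})$ entities (Theorem 1). No additional rule and no better independence test can avoid this cost. At $h=4$, the threshold used in the RCD experiments, the exponent is 8 when $g=4$, and it is 16 when three dependencies of full length may be chained.

We then give an algorithm that succeeds with $O(\varepsilon^{-\kappa})$ entities for every model in the class (Theorem 2). It needs no form of faithfulness, so effects between entities can be estimated with uniform consistency when the causal order is unknown. Finally, we prove that the guess $\varepsilon^{-4}$ is correct for models with no dependencies within entities (Theorem 3).

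## 2 EXAMPLE

Suppose that every actor stars in $d\ge2$ movies, every movie has $d$ actors, and the skeleton has $n$ entities and no short cycles. Let $A$ be the movie-by-actor incidence matrix, and let

$$Z=\begin{pmatrix}0&-A^\top\\ A&0\end{pmatrix},\qquad\text{so that } Z^\top=-Z. \tag{1}$$

The matrix $Z$ acts on *twin attributes*, by which we mean an ACTOR attribute stacked on a MOVIE attribute. Take $X=(\textit{Popularity},\textit{Budget})$ and $Y=(\textit{Salary},\textit{Success})$. Let $p(z)=1+\theta z+\theta^2z^2/2$, and let $e,e'$ be independent standard normal vectors. Compare the models

$$\begin{aligned}
\text{forward:}\quad & X=e, & Y&=\tfrac12\,p(Z)X+\tfrac{\sqrt3}{2}e',\\
\text{backward:}\quad & Y=e, & X&=\tfrac12\,p(-Z)Y+\tfrac{\sqrt3}{2}e'.
\end{aligned}$$

Both have hop threshold 4. In the first, an actor's popularity affects the success of each of the actor's movies with coefficient $\theta/2$. In the second, success affects popularity with the same coefficient. The association is detectable once $n\gg\theta^{-2}$.

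An oracle tells the models apart. In the forward model, co-stars have independent popularity and movies with a common actor have correlated success. In the backward model the roles are exchanged. However, $p(z)p(-z)=1+\theta^4z^4/4$, so the forward covariance of $Y$ is $I+\theta^4Z^4/16$. The common actor contributes $\theta^2/4$ to the covariance of two movies, and the budgets cancel that term. By Lemma 2 below, every test needs $n=\Omega(\theta^{-8})$.

The two directions are close because $p(Z)$ is almost orthogonal. Longer dependencies and longer causal chains allow better approximations to an orthogonal matrix (Section 4). Acyclicity limits how good the approximation can be (Section 5).

## 3 BACKGROUND

We use the relational framework of Maier et al. (2013a,b). This section states our restrictions on it and sets up an algebra for calculating with relational paths.

### 3.1 RELATIONAL DATA AND MODELS

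The *schema* is connected. Each relationship class joins two distinct entity classes, is many-to-many, and has no attributes. We write $I_X$ for the entity class of attribute $X$. A *skeleton* $\sigma$ is a graph on $n$ entities whose edges, called *links*, are the relationship instances. A *relational path* is a walk between entity classes in the schema. A path with $j$ links has $2j$ *hops*.

Fix even integers $g\ge h\ge2$, and write

$$r=h/2,\qquad \rho=g/2,\qquad N=\lfloor(\rho+r)/2\rfloor,\qquad \kappa=4N.$$

Thus $r\le N$ and $2N\le\rho+r\le 2N+1$. For each entity class $E$ that participates in a relationship class $R$, fix a degree $d(E,R)\ge2$.

**Definition 1 (Admissible skeleton)** A skeleton is *admissible* if every instance of $E$ has exactly $d(E,R)$ links of class $R$, for all such $E$ and $R$, and every cycle has more than $4r$ links.

Every finite graph has finite covers of arbitrarily large girth. Hence, if the degrees are realizable at all, there are arbitrarily large admissible skeletons. On such a skeleton, for a path $P$ with at most $r$ links, the *terminal set* $P|_v$ consists of the endpoints of the non-backtracking walks of type $P$ from $v$. This holds under both bridge burning semantics and path semantics.

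A *linear Gaussian relational model* generates one value of each attribute for each entity by

$$v.Y=\sum_{X,P}B^P_{YX}\sum_{u\in P|_v}u.X+\omega_Y\,e_{v,Y}. \tag{2}$$

Here $P$ ranges over paths from $I_Y$ to $I_X$, and the $e_{v,Y}$ are independent standard normals. On admissible skeletons, using averages in place of sums only rescales the coefficients.

Each nonzero $B^P_{YX}$ is a *dependency* $X\to Y$. It is a *within-entity* dependency if $P$ has no links. The model is *acyclic* if its dependencies form an acyclic graph on the attributes. Its *reach* is the largest total number of hops along a directed chain of dependencies.

Fix $\beta\ge2$. Let $\mathfrak M$ be the class of acyclic models with dependencies of at most $h$ hops, reach at most $g$, $|B^P_{YX}|\le\beta$, and $1/\beta\le\omega_Y\le\beta$. With $m\ge2$ attributes, $g=(m-1)h$ places no restriction on the reach. All constants below, including those in $O(\cdot)$, depend only on the schema, the degrees, $g$, $h$, and $\beta$.

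**Definition 2 (Spillover)** Let $B^0$ be the matrix of within-entity coefficients. For a path $P$ with at least one link, the *spillover* of $X$ on $Y$ along $P$ is

$$\Gamma^P_{YX}=\sum_W\big[(I-B^0)^{-1}\big]_{YW}\,B^P_{WX}.$$

We write $\gamma(X\to Y)=\max_P|\Gamma^P_{YX}|$.

To interpret this quantity, fix by intervention all attributes of all entities other than $v$, and raise $u.X$ by one for a single $u\in P|_v$. The mean of $v.Y$ then changes by $\Gamma^P_{YX}$. This is what we mean by the size of an effect between entities. Section 6.2 shows that the raw coefficient cannot serve this purpose.

If $\gamma(X\to Y)>0$, then $X$ is an ancestor of $Y$, and so $\gamma(Y\to X)=0$.

**Definition 3 (Orientation error)** A procedure, possibly randomized, sees the skeleton and one draw from (2), and outputs a direction for each pair of attributes. It makes an *$\varepsilon$-error* if it outputs $Y\to X$ for some pair with $\gamma(X\to Y)\ge\varepsilon$.

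### 3.2 LIFTED MATRICES

A *lifted matrix* $F$ has rows and columns indexed by attributes. Its entry $F_{YX}$ is a formal linear combination of paths from $I_Y$ to $I_X$. Multiplication concatenates paths, and transposition reverses them. The *degree* of $F$ is the largest number of links in any of its paths, and $|F|$ is its largest coefficient in absolute value. All lifted matrices and polynomials below have bounded degree, so all norms on them are equivalent.

The *grounding* $F_\sigma$ replaces each path by the product of the incidence matrices along it. Grounding respects products and transposes, and $\|F_\sigma\|=O(|F|)$ in operator norm. Let $A_P$ be the matrix that counts non-backtracking walks of type $P$.

**Lemma 1** *For each path $P$ with at most $2r$ links, there is a combination $\langle P\rangle=P+(\text{shorter paths})$ that grounds to $A_P$ on every admissible skeleton. Every lifted matrix of degree at most $2r$ has a unique expansion $F_{YX}=\sum_PF^P_{YX}\langle P\rangle$, and its grounding has squared Frobenius norm $\|F_\sigma\|_{\mathrm F}^2=\Theta(n|F|^2)$.*

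**Proof.** For paths with at most one link, take $\langle P\rangle=P$. Now extend a non-backtracking walk of type $P$ by one link of class $R$. The new step either continues the walk or undoes its last step. Thus $A_PA_R=A_{PR}+cA_{P^-}$, where $P^-$ is $P$ without its last link. If $P$ does not end in $R$, then $c=0$. Otherwise $c$ is the $R$-degree of the last class of $P^-$, less one if $P^-$ also ends in $R$. Define $\langle PR\rangle=\langle P\rangle R-c\langle P^-\rangle$. The expansion exists and is unique because this change of basis is triangular.

The girth condition makes the $A_P$ zero-one matrices with disjoint supports. Since the degrees are at least two, each row has between one and $O(1)$ ones. By regularity and connectedness, each class has $\Theta(n)$ entities. The norm estimate follows. ∎

The *within-entity part* $F^0$ keeps the terms of this expansion in which $P$ has no links. The map $F\mapsto F^0$ is linear, and $(CF)^0=CF^0$ whenever $C$ has degree zero.

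We regard $B$ and $\Gamma$ as the lifted matrices with expansion coefficients $B^P_{YX}$ and $\Gamma^P_{YX}$, and we put

$$L=\operatorname{diag}(\omega)^{-1}(I-B),\qquad T=L^{-1},\qquad Q=L^\top L,\qquad \Sigma=TT^\top .$$

By acyclicity, $T$ is a finite sum over causal chains, so it has degree at most $\rho$ and $|T|=O(1)$. The data have covariance $\Sigma_\sigma=Q_\sigma^{-1}$. Definition 2 says that

$$L=L^0(I-\Gamma). \tag{3}$$

It will be useful to turn lifted matrices into ordinary matrix polynomials. Fix a test skeleton consisting of one disjoint chain of entities for each path with at most $\rho+r$ links. The *symbol* $F(s)$ is the grounding of $F$ on this skeleton after each path with $j$ links has been multiplied by $s^j$.

Symbols respect products and transposes, and their size does not depend on $n$. The symbol map is injective in degrees up to $\rho+r$. Indeed, if $P$ is a longest path in $F_{YX}$, its coefficient can be read from the entry that joins the two ends of the chain for $P$. In these degrees, therefore, $|F|$ is equivalent to the largest coefficient of $F(s)$.

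## 4 LIMITS OF ORIENTATION

In this section, we compute the statistical cost of reversing a block of dependencies, construct dependencies for which that cost is very small, and prove the lower bound.

### 4.1 REVERSING A BLOCK OF DEPENDENCIES

**Lemma 2** *Let $U$ be a real square matrix. Let $\mathbb P$ be the law of $(\xi,\zeta)$ when $\xi=e$ and $\zeta=\frac12U\xi+\frac{\sqrt3}2e'$. Let $\mathbb P'$ be its law when $\zeta=e$ and $\xi=\frac12U^\top\zeta+\frac{\sqrt3}2e'$. Then*

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=\tfrac1{24}\|U^\top U-I\|_{\mathrm F}^2 .$$

**Proof.** The singular value decomposition reduces the claim to a scalar $U=u$. Put $w=(u^2-1)/4$. Under $\mathbb P$,

$$\mathbb E\,\zeta^2=1+w,\qquad \tfrac43\,\mathbb E(\xi-u\zeta/2)^2=1-w+\tfrac43w^2 .$$

The two densities have the same normalizing constant, so the divergence is half the sum of these two quantities, minus one. This equals $2w^2/3=(u^2-1)^2/24$. ∎

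### 4.2 NEARLY ORTHOGONAL DEPENDENCIES

We will apply Lemma 2 to a polynomial in $Z$ of degree $N$. A dependency may use only $r$ links, so chains of attributes must supply the remaining powers of $Z$. The difficulty is that both $U$ and its transpose must be realized by acyclic chains. The next lemma achieves this.

For a real matrix polynomial $F(z)=\sum_kF_kz^k$, write $F^*(z)=F(-z)^\top$ and $F(Z)=\sum_kF_k\otimes Z^k$. Then $F(Z)^\top=F^*(Z)$. Let $\mathbf e_1,\dots,\mathbf e_N$ be the standard basis, and let $S$ be the shift with $S\mathbf e_j=\mathbf e_{j+1}$ and $S\mathbf e_N=0$.

**Lemma 3** *There is a constant $a>0$ with the following property. For all small $\theta>0$, there are real $N\times N$ matrices*

$$\Psi=I+O(\theta),\qquad S'=S+O(\theta),\qquad M=a\theta\,\mathbf e_1\mathbf e_1^\top+O(\theta^2),$$

*with $S'$ strictly lower triangular, such that the polynomial $U(z)=\Psi^\top+zM(I-zS)^{-1}$ satisfies*

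$$U^*(z)=\Psi-zM^\top(I-zS')^{-1}\qquad\text{and}\qquad U^*U=I+O(\theta^{2N}).$$

**Proof.** Let $C_\theta=\operatorname{diag}(1,\theta^2,\dots,\theta^{2N-2})$, and consider the Riccati equation

$$S^\top\Phi+\Phi S-\Phi C_\theta\Phi+\mathbf e_N\mathbf e_N^\top=0$$

for a symmetric matrix $\Phi$. We use the following classical result (Kalman, 1960). If $(S,b)$ is controllable and $(S,c^\top)$ is observable, then $S^\top\Phi+\Phi S-\Phi bb^\top\Phi+cc^\top=0$ has a positive definite solution for which all eigenvalues of $S-bb^\top\Phi$ have negative real part.

This applies at $\theta=0$ with $b=\mathbf e_1$ and $c=\mathbf e_N$, and gives a solution $\Phi_0$. The derivative of the equation in $\Phi$ is then the Lyapunov operator of a stable matrix, so it is invertible. The implicit function theorem gives solutions $\Phi=\Phi_0+O(\theta)$. Let $a=(\Phi_0)_{11}>0$.

Put $D=\operatorname{diag}(\theta^{j-1/2})_{j=1}^N$ and $G=D\Phi D$. Then $G=a\theta\,\mathbf e_1\mathbf e_1^\top+O(\theta^2)$. Since $DS=\theta SD$ and $D^2=\theta C_\theta$,

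$$G^2-S^\top G-GS=\theta^{2N}\mathbf e_N\mathbf e_N^\top. \tag{4}$$

*Claim 1:* The polynomial $U_1=I+zG(I-zS)^{-1}$ satisfies $U_1^*U_1=I+O(\theta^{2N})$.

*Proof.* We have $U_1=(I-zS+zG)(I-zS)^{-1}$. By (4),

$$(I-zS+zG)^*(I-zS+zG)=(I-zS)^*(I-zS)-z^2\theta^{2N}\mathbf e_N\mathbf e_N^\top .$$

The claim follows because $(I-zS)^{-1}$ is a fixed polynomial. □

*Claim 2:* Let $\bar S=-G^{-1}S^\top G$. There is an orthogonal $\Psi=I+O(\theta)$ such that $S'=\Psi^\top\bar S\Psi$ is strictly lower triangular and equals $S+O(\theta)$.

*Proof.* By (4), $\bar S=S-G+\theta^{2N}G^{-1}\mathbf e_N\mathbf e_N^\top$. The entries of $G^{-1}$ are $O(\theta^{1-2N})$, so $\bar S=S+O(\theta)$. Also $\bar S^N=0$, because $\bar S$ is similar to $-S^\top$. Hence the matrix

$$K=[\mathbf e_1,\bar S\mathbf e_1,\dots,\bar S^{N-1}\mathbf e_1]=I+O(\theta)$$

satisfies $\bar SK=KS$. Gram–Schmidt, starting from the last column, gives $K=\Psi\Xi$ with $\Psi=I+O(\theta)$ orthogonal and $\Xi$ lower triangular. Then $S'=\Xi S\Xi^{-1}$ is strictly lower triangular. □

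Take $M=\Psi^\top G$, so that $U=\Psi^\top U_1$ and $U^*U=U_1^*U_1$. The definition of $\bar S$ gives $(I+zS^\top)G=G(I-z\bar S)$. Therefore

$$U^*=\big(I-zG(I-z\bar S)^{-1}\big)\Psi=\Psi-zM^\top(I-zS')^{-1}.\qquad∎$$

### 4.3 PROOF OF THE LOWER BOUND

**Theorem 1** *Suppose that two entity classes joined by a relationship class have at least $\kappa/2$ attributes each. There are constants $C,\varepsilon_0>0$ such that, for every $0<\varepsilon\le\varepsilon_0$, two models in $\mathfrak M$ have the following property. On every admissible skeleton, every procedure makes an $\varepsilon$-error under one of them with probability at least*

$$\tfrac14\exp(-Cn\varepsilon^{\kappa}).$$

**Proof.** Call the two classes ACTOR and MOVIE, and define $Z$ by (1). Form twin attributes $X=(X_1,\dots,X_N)$ and $Y=(Y_1,\dots,Y_N)$. All other attributes are independent standard normals. By Lemma 1, a polynomial in $Z$ of degree $j\le r$, applied to a twin attribute, is a sum of dependencies with at most $j$ links.

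Take the matrices of Lemma 3. Let $\Delta$ be the projection onto the first $N-r+1$ coordinates, and put $H=I-z\Delta S$ and $H'=I-z\Delta S'$. The two models are

$$\begin{aligned}
\mathcal M:\quad &H(Z)X=e, & H'(Z)Y&=\tfrac12(UH)(Z)\,X+\tfrac{\sqrt3}2e',\\
\mathcal M':\quad &H'(Z)Y=e, & H(Z)X&=\tfrac12(U^*H')(Z)\,Y+\tfrac{\sqrt3}2e'.
\end{aligned}$$

*Claim 1:* Both models belong to $\mathfrak M$ when $\theta$ is small.

*Proof.* The matrices $H$ and $H'$ are unit lower triangular, so both models are acyclic. Put

$$F=z(I-zS)^{-1}H=zI+z^2(I-zS)^{-1}(I-\Delta)S .$$

The range of $I-\Delta$ is spanned by the last $r-1$ coordinates, so $S^{r-1}(I-\Delta)=0$. Thus $F$ has degree at most $r$, and so does $UH=\Psi^\top H+MF$. The same argument applies to $U^*H'$, because $S'$ is strictly lower triangular.

A causal chain uses at most $N-r$ links inside each of the blocks $X$ and $Y$, and it crosses between them at most once. Its total is at most $2N-r\le\rho$ links. Finally, as $\theta\to0$, each coefficient tends to $0$, $\pm\frac12$, or $\pm1$. □

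*Claim 2:* Let $X_1^{\mathrm a}$ be the actor part of $X_1$, and $Y_1^{\mathrm m}$ the movie part of $Y_1$. The one-link spillover of $X_1^{\mathrm a}$ on $Y_1^{\mathrm m}$ in $\mathcal M$ is $a\theta/2+O(\theta^2)$. So is the one-link spillover of $Y_1^{\mathrm m}$ on $X_1^{\mathrm a}$ in $\mathcal M'$.

*Proof.* Multiplying $L$ on the left by a matrix of degree zero preserves (3), with the same $\Gamma$. In $\mathcal M$, rescale the equations for $Y$ and add $\frac12\Psi^\top$ times the equations for $X$. This replaces $L$ by

$$\tilde L=\begin{pmatrix}H&0\\-\frac12MF&H'\end{pmatrix}.$$

The first row of $H'$ is $\mathbf e_1^\top$, and the first row of $F$ is $z\mathbf e_1^\top$. The row of $\tilde L$ for $Y_1$ is therefore $Y_1-\frac12a\theta ZX_1+O(\theta^2)$. Its within-entity part is $Y_1+O(\theta^2)$. Since $\tilde L=\tilde L^0(I-\Gamma)$ and $\Gamma$ is bounded, the corresponding row of $\Gamma$ is $\frac12a\theta ZX_1+O(\theta^2)$.

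In the same way, the row of $\Gamma'$ for $X_1$ is $-\frac12a\theta ZY_1+O(\theta^2)$. The claim now follows from (1). □

Set $\theta=4\varepsilon/a$. For small $\varepsilon$ both spillovers exceed $\varepsilon$, so a procedure that avoids $\varepsilon$-errors must distinguish the two models.

The map $(X,Y)\mapsto(H(Z)X,H'(Z)Y)$ is invertible. It takes the two models to the two laws of Lemma 2 for the matrix $U(Z)$. Since $\|Z\|=O(1)$, Lemma 3 bounds their divergence by $O(n\theta^{4N})=O(n\varepsilon^\kappa)$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$ (Tsybakov, 2009). ∎

The proof gives three further conclusions.

1. When $g=h$, we have $H=H'=I$, and the spillover in Claim 2 is the coefficient of a single one-link dependency. This is exactly the kind of dependency that RBO orients, and the bound is $\Omega(\varepsilon^{-2h})$. For larger $g$, the spillover may pass through another attribute of the receiving entity.

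2. The bound does not depend on exact cancellations. On a given skeleton, the divergence and the spillovers are continuous in the parameters. We may therefore perturb the models so that every dependency of at most $h$ hops between the blocks is present and the parameters avoid any given null set. The two models then have the same undirected dependencies, so the bound holds even for a procedure that is given the correct output of RCD's first phase.

3. When $h=2$, only first powers of $Z$ occur in the models. The bound then holds on every skeleton of bounded degree, with no condition on regularity or girth.

## 5 AN OPTIMAL ALGORITHM

Algorithm 1 fits the empirical covariances of attributes that are at most $2h$ hops apart, which is the range that RBO inspects. For each pair of attributes, with data vectors $x$ and $y$, and each path $P$ from $I_Y$ to $I_X$ with at most $2r$ links, define $t_{Y,X,P}=y^\top A_Px/n$. The case $X=Y$ is included. Let $\mu(\mathcal M)$ be the mean of the vector $t$ under $\mathcal M$.

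**ALGORITHM 1:** MomentMatching($\sigma$, *data*, $\mathfrak M$)

1. Compute $t$.
2. Find $\hat{\mathcal M}\in\mathfrak M$ that minimizes $\|t-\mu(\hat{\mathcal M})\|_\infty$, breaking ties lexicographically.
3. Compute the spillovers $\hat\Gamma$ and $\hat\gamma$ of $\hat{\mathcal M}$.
4. For each pair, **return** $X\to Y$ if $\hat\gamma(X\to Y)>\hat\gamma(Y\to X)$, and $Y\to X$ otherwise.

The minimum exists because $\mathfrak M$ is a finite union of compact boxes. The dimension of the search does not depend on $n$. We make no claim that the search is efficient in the number of attributes.

### 5.1 PROOF OF STABILITY

The main step is to show that models with nearly equal precision matrices have nearly equal spillovers. Let $\mathcal M,\mathcal M'\in\mathfrak M$ and $|Q-Q'|\le\delta$, where $\delta>0$. Put $U=L'T$ and $V=LT'=U^{-1}$. Each of the following matrices is $O(\delta)$:

$$\begin{aligned}
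U^\top U-I&=T^\top(Q'-Q)T, & V^\top V-I&=T'^\top(Q-Q')T',\\
U^\top-V&=T^\top(Q'-Q)T', & \Sigma-\Sigma'&=\Sigma(Q'-Q)\Sigma'.
\end{aligned} \tag{5}$$

**Lemma 4** *If $U$ is within $\eta$ of a lifted matrix of degree zero, then $|\Gamma-\Gamma'|=O(\eta)$. If the two models have a common causal order, then $|\Gamma-\Gamma'|=O(\delta)$.*

**Proof.** Let $U=U_0+O(\eta)$, where $U_0$ has degree zero. Then $L'=U_0L+O(\eta)$, and so $L'^0=U_0L^0+O(\eta)$. By (3), $L'=L'^0(I-\Gamma)+O(\eta)$. The first claim follows because $(L'^0)^{-1}$ is bounded.

Under a common order, $U$ and $V$ are lower triangular and their diagonals have degree zero. Since $U^\top-V=O(\delta)$, the off-diagonal entries of $U$ are $O(\delta)$. ∎

Without a common order, we split the attributes by their position on causal chains. For late attributes, the columns of $U$ or $V$ have low degree. For early attributes, the covariances have low degree.

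**Lemma 5** *For any two models in $\mathfrak M$ with $|Q-Q'|\le\delta$, we have $|\Gamma-\Gamma'|=O(\delta^{1/(2N)})$.*

**Proof.** Let $\Lambda=c_0\delta^{-1/(2N)}$, where the constant $c_0\le1$ is chosen in Claim 2. Spillovers are bounded, so we may assume that $\delta$ is small and $\Lambda\ge1$.

We work with symbols at real $s$. Call a function *flat* if $f(s)-f(0)=O(1/\Lambda)$ on $[-1,1]$. By Lemma 4 and the injectivity of the symbol map, it suffices to show that $U(s)$ is flat. We use the following fact, obtained by applying equivalence of norms to $f(\Lambda s)$:

$(\ast)$ A polynomial of bounded degree that is $O(1)$ on $[-\Lambda,\Lambda]$ is flat.

Each index $i$ of a symbol belongs to an attribute. Let $\ell_i\in[0,\rho]$ be the largest number of links on a causal chain of $\mathcal M$ that ends at this attribute. Then

$$\deg L_{ij}\le\min(r,\ell_i-\ell_j),\qquad \deg T_{ij}\le\ell_i-\ell_j, \tag{6}$$

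where a negative bound means that the entry is zero. Define $\ell_i'$ in the same way for $\mathcal M'$. Let

$$J=\{i:\ell_i>N\},\qquad J'=\{i:\ell'_i>N\},\qquad E=(J\cup J')^c.$$

By (6), the columns of $L$ in $J$ are supported on the rows in $J$, and likewise for $L'$ and $J'$. By acyclicity, every principal minor of $L(s)$ or $L'(s)$ is independent of $s$ and is $\Theta(1)$.

*Claim 1:* The columns $U_{\cdot J}$ are $O(1)$ on $[-\Lambda,\Lambda]$. For $j\in J\cup J'$ and $|s|\le1$,

$$(V(s)-V(0))\,L'_{\cdot j}(s)=O(1/\Lambda).$$

*Proof.* A column of $U=L'T$ in $J$ has degree at most $r+\rho-N-1\le N$. By (5), its squared length is one plus a polynomial of degree at most $2N$ with coefficients $O(\delta)$. The column is therefore $O(1)$ on $[-\Lambda,\Lambda]$, and it is flat by $(\ast)$. The same holds for the columns of $V$ in $J'$.

For $j\in J'$, the estimate follows because $L'_{\cdot j}$ is supported on $J'$. For $j\in J$, we have $L'_{\cdot j}=UL_{\cdot j}$, and

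$$(V(s)-V(0))\,U(s)L_{\cdot j}(s)=-V(0)\,(U(s)-U(0))\,L_{\cdot j}(s).$$

The right side is $O(1/\Lambda)$ because $L_{\cdot j}$ is supported on $J$. □

If $E$ is empty, set $\Pi=0$ and go to the last paragraph of the proof. Otherwise write $G=\Sigma_{EE}(s)$ and $G'=\Sigma'_{EE}(s)$. Both are positive definite.

*Claim 2:* If $c_0$ is small enough, then $\varphi(s)=\|G^{-1/2}(G'-G)G^{-1/2}\|\le\frac14$ on $[-\Lambda,\Lambda]$.

*Proof.* Let $|s|\le\Lambda$. For $i\in E$, put $\lambda_i=\max(\ell_i,\ell'_i)\le N$. By (5) and (6),

$$|G_{ij}-G'_{ij}|=O(\delta\Lambda^{\lambda_i+\lambda_j}).$$

The inverse of $\Sigma_{J^cJ^c}$ is $L_{J^cJ^c}^\top L_{J^cJ^c}$. A diagonal entry of an inverse covariance matrix is a reciprocal conditional variance, so it can only increase when variables are added. Since $E\subseteq J^c$,

$$(G^{-1})_{ii}\le\sum_{k\in J^c}L_{ki}^2=O(\Lambda^{2(N-\ell_i)}).$$

Likewise $(G'^{-1})_{ii}=O(\Lambda^{2(N-\ell'_i)})$.

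Suppose that $\varphi(s)\le\frac12$. Then $G^{-1}\preceq2G'^{-1}$, so both bounds apply to $G^{-1}$, and $(G^{-1})_{ii}=O(\Lambda^{2(N-\lambda_i)})$. It follows that

$$\varphi(s)\le\sum_{i,j\in E}|G_{ij}-G'_{ij}|\sqrt{(G^{-1})_{ii}(G^{-1})_{jj}}\le C\delta\Lambda^{2N}=Cc_0^{2N},$$

where $C$ does not depend on $c_0$. Choose $c_0$ so that the right side is at most $\frac14$. Then $\varphi$ takes no value in $(\frac14,\frac12]$ on the interval. It is continuous and $\varphi(0)=O(\delta)$, which proves the claim. □

Let $\Pi=(T'_{E\cdot})^\top G'^{-1}T'_{E\cdot}$, the orthogonal projection onto the span of the rows of $T'$ in $E$.

*Claim 3:* Both $\Pi$ and $\Pi U$ are flat.

*Proof.* Since $T'U=T$, we have $\Pi U=(T'_{E\cdot})^\top G'^{-1}T_{E\cdot}$. By Claim 2, on $[-\Lambda,\Lambda]$,

$$\|\Pi U\|^2=\|G'^{-1/2}GG'^{-1/2}\|\le\tfrac43 .$$

Next we bound $\det G'$. Write $q(I)$ for the principal minor of $Q'(s)$ on an index set $I$, with $q(\emptyset)=1$. Jacobi's identity and the Hadamard–Fischer inequality (Horn and Johnson, 2013) give

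$$\det G'=\frac{q(J\cup J')}{\det Q'}\le\frac{q(J)\,q(J')}{q(J\cap J')\,\det Q'} .$$

The denominator is $\Omega(1)$, because $q(I)\ge\det(L'_{II})^2$ for every $I$. In the numerator, $q(J')=\det(L'_{J'J'})^2=O(1)$, and

$$q(J)=\det(U_{\cdot J}^\top U_{\cdot J})\det(L_{JJ})^2,$$

which is $O(1)$ on $[-\Lambda,\Lambda]$ by Claim 1.

Thus $\det G'$, $(\det G')\Pi$, and $(\det G')\Pi U$ are polynomials of bounded degree that are $O(1)$ on $[-\Lambda,\Lambda]$. They are flat by $(\ast)$. On $[-1,1]$ the matrix $Q'$ is bounded, so $\det G'=\Omega(1)$. The quotients $\Pi$ and $\Pi U$ are therefore flat as well. □

Now let $|s|\le1$. Claim 3 gives $\Pi(s)(U(s)-U(0))=O(1/\Lambda)$. Any unit vector $x$ in the kernel of $\Pi(s)$ equals $L'(s)y$, where $y=T'(s)x$ is bounded and supported on $J\cup J'$. Claim 1 therefore gives $(V(s)-V(0))(I-\Pi(s))=O(1/\Lambda)$. Transposing and using $V^\top=U+O(\delta)$, we obtain

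$$(I-\Pi(s))(U(s)-U(0))=O(1/\Lambda).$$

The two estimates together show that $U$ is flat. ∎

### 5.2 PROOF OF THE UPPER BOUND

**Theorem 2** *There are constants $c,C>0$ such that, for every model in $\mathfrak M$, every admissible skeleton, and every $0<\varepsilon\le1$, Algorithm 1 satisfies*

$$\Pr\Big(\max_{X,Y,P}|\hat\Gamma^P_{YX}-\Gamma^P_{YX}|\ge\varepsilon/2\Big)\le C\exp(-cn\varepsilon^\kappa).$$

*The same bound holds for its probability of an $\varepsilon$-error.*

**Proof.** Take any two models in $\mathfrak M$ and put $F=Q'-Q$, which has degree at most $2r$. Let $w$ be the full data vector. By Lemma 1,

$$w^\top F_\sigma w/n=\sum_{X,Y,P}F^P_{YX}\,t_{Y,X,P}.$$

The means of this statistic under the two models thus differ by $O(|F|\,\|\mu(\mathcal M)-\mu(\mathcal M')\|_\infty)$. The same difference equals

$$\tfrac1n\operatorname{tr}\big(F_\sigma(\Sigma_\sigma-\Sigma'_\sigma)\big)=\tfrac1n\operatorname{tr}(F_\sigma\Sigma_\sigma F_\sigma\Sigma'_\sigma)\ge\frac{\|F_\sigma\|_{\mathrm F}^2}{n\|Q_\sigma\|\|Q'_\sigma\|}=\Omega(|F|^2).$$

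Hence $|Q-Q'|=O(\|\mu(\mathcal M)-\mu(\mathcal M')\|_\infty)$.

Let $\mathcal M$ be the true model. By minimality, $\|\mu(\hat{\mathcal M})-\mu(\mathcal M)\|_\infty\le2\|t-\mu(\mathcal M)\|_\infty$. Lemma 5 now gives

$$|\hat\Gamma-\Gamma|=O\big(\|t-\mu(\mathcal M)\|_\infty^{1/(2N)}\big). \tag{7}$$

Each of the $O(1)$ coordinates of $t$ has the form $e^\top We/n$, where $e$ is the vector of all noise terms, $\|W\|=O(1)$, and $\|W\|_{\mathrm F}^2=O(n)$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$\Pr(|e^\top We-\operatorname{tr}W|\ge x)\le2\exp\!\big(-c\min(x^2/\|W\|_{\mathrm F}^2,\;x/\|W\|)\big).$$

Take $x$ to be a small constant multiple of $n\varepsilon^{2N}$. Together with (7), this proves the first statement. If all spillovers are estimated to within less than $\varepsilon/2$, step 4 makes no $\varepsilon$-error. ∎

Under the hypotheses of Theorem 1, the two theorems show that $\Theta(\varepsilon^{-\kappa}\log(1/\alpha))$ entities are necessary and sufficient for error probability $\alpha\le1/8$. They also show that the minimax rate for estimating spillovers is $n^{-1/\kappa}$. If the causal order is known, restricting the search to that order and using Lemma 4 gives the rate $n^{-1/2}$. The whole loss is therefore due to the unknown order.

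## 6 THE ROLE OF THE ASSUMPTIONS

### 6.1 MODELS WITHOUT WITHIN-ENTITY DEPENDENCIES

The models of Theorem 1 contain strong dependencies within entities. Without within-entity dependencies, the exponent no longer depends on $g$ or $h$.

**Theorem 3** *Replace $\mathfrak M$ by its subclass with $B^0=0$. Then Theorem 2 holds with exponent 4 in place of $\kappa$. So does Theorem 1, provided that two related entity classes have one attribute each.*

**Proof.** For the lower bound, compare $X=e$, $Y=\varepsilon AX+e'$ with $Y=e'$, $X=\varepsilon A^\top Y+e$. A calculation as in Lemma 2 gives divergence $\frac12\varepsilon^4\|A^\top A\|_{\mathrm F}^2=O(n\varepsilon^4)$.

For the upper bound, it suffices to improve Lemma 5 to $O(\sqrt\delta)$ for $\delta\le1$. Let $J$ be a nonempty proper final segment of a causal order of $\mathcal M$, and put $K=L'_{J^cJ}(L'_{JJ})^{-1}$. Then

$$Q_{JJ}=L_{JJ}^\top L_{JJ},\qquad Q'_{JJ}=(L'_{JJ})^\top(I+K^\top K)L'_{JJ}.$$

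The symbols of $L_{JJ}$ and $L'_{JJ}$ have constant determinants of order one. So the nonconstant coefficients of $\det(I+K(s)^\top K(s))$ are $O(\delta)$. By Cauchy–Binet, this determinant is $1+\|f(s)\|^2$, where the vector $f(s)$ lists all minors of $K(s)$ of positive order. Since $K$ is bounded, the largest coefficient $|f|$ is $\Theta(|K|)$.

Write $K=K_0+K_+$, where $K_0$ has degree zero and $K_+(0)=0$. Take within-entity parts in

$$K_0L'_{JJ}=L'_{J^cJ}-K_+L'_{JJ}.$$

Here $(L'_{J^cJ})^0=0$, and $(L'_{JJ})^0$ is diagonal with entries of order one. Hence $|K_0|=O(|K_+|)$, and so $|f-f(0)|\ge c|f|$ for a constant $c>0$.

The real vector polynomials of the given bounded degree with $|f|=1$ and $|f-f(0)|\ge c$ form a compact set. On this set $\|f(s)\|^2$ is never constant, because its leading coefficient is a nonzero sum of squares. By compactness and homogeneity, some nonconstant coefficient of $\|f(s)\|^2$ has magnitude $\Omega(|f|^2)$. Therefore $|K|=O(\sqrt\delta)$ and $|L'_{J^cJ}|=O(\sqrt\delta)$.

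Letting $J$ vary, we see that every dependency of $\mathcal M'$ that violates the order of $\mathcal M$ has coefficient $O(\sqrt\delta)$. Deleting these dependencies changes $Q'$ and $\Gamma'$ by $O(\sqrt\delta)$. The second part of Lemma 4 then finishes the proof. ∎

### 6.2 STRONG EFFECTS AND EXACT REVERSALS

Theorem 1 fixes $h$ and lets the effect shrink. An effect of fixed size also becomes hard to orient as $h$ grows.

**Proposition 1** *Take the four-attribute schema of Section 2, with both degrees equal to $d$. For every even $h\ge2$, two models in $\mathfrak M$ have one-link spillovers of at least $0.4/d$ between Popularity and Success, in opposite directions. On any admissible skeleton with $n\le((h/2+1)!)^2$, every test errs with probability greater than $1/4$ under one of them.*

**Proof.** In the models of Section 2, let $p$ be the Taylor polynomial of $\exp(z/d)$ of degree $r$. The entries of $Z^k$ are at most $d^{k-1}$ in absolute value. The one-link coefficient is therefore at least $(2-\sinh1)/(2d)>0.4/d$.

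The matrix $Z/d$ is normal, with imaginary eigenvalues of modulus at most one. So $p(Z)$ is within $1/(r+1)!$ of the orthogonal matrix $\exp(Z/d)$. In particular the coefficients are bounded by one, and $\|p(Z)^\top p(Z)-I\|\le3/(r+1)!$. Lemma 2 bounds the divergence by $3/8$. Pinsker's inequality then gives total variation distance less than $1/2$. ∎

This spillover corresponds to a coefficient of $0.4$ on the average over neighbors. For fixed $d$ and large $h$ the statement is not vacuous, since admissible skeletons with $d^{O(h)}$ entities exist (Erdős and Sachs, 1963).

Lemma 2 also gives two exact reversals, which explain two features of our setting.

*Degrees must be at least two.* Suppose that each movie has one studio and each studio has $d\ge2$ movies. Let $A$ be the studio-by-movie incidence matrix. Then $U=I-(2/d)A^\top A$ is orthogonal. For two movie attributes, the two laws of Lemma 2 are equal. They come from models with $h=4$ and spillovers of magnitude $1/d$ in opposite directions. So Theorem 2 fails if one-to-many relationships are allowed.

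*Raw coefficients cannot replace spillovers.* Take twin attributes $X_1,X_2,Y_1,Y_2$, and put $\xi=(X_1,X_2-ZX_1)$ and $\zeta=(Y_1,Y_2-ZY_1)$. Let $U$ exchange the two components. The two laws of Lemma 2 are again equal. Yet the first model has $Y_1=\frac12(X_2-ZX_1)+\text{noise}$, and the second has $X_1=\frac12(Y_2-ZY_1)+\text{noise}$. A dependency with a coefficient of magnitude $\frac12$ has been reversed. Its spillover is zero.

## 7 RELATED WORK

Our results connect three lines of research. The first is relational causal discovery. RBO and RCD are due to Maier et al. (2013a), and the strongest oracle guarantee for acyclic, causally sufficient models is that of Lee and Honavar (2016b). The work closest to ours is by Arbour et al. (2016), who characterize when the direction of a peer dependence between two attributes can be identified, and by Lee and Honavar (2019), who make relational discovery more robust to imperfect tests. Negro et al. (2025) treat latent confounders, and Ejaz and Bareinboim (2026) treat identification from a given relational graph. We know of no earlier minimax bounds for orientation in relational causal models.

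The second is the statistical theory of causal discovery from independent samples. There, faithfulness alone does not give uniform consistency (Robins et al., 2003). Strong faithfulness does (Zhang and Spirtes, 2003), but it excludes a substantial set of parameters (Uhler et al., 2013). Our lower bound uses near-cancellations of the kind that strong faithfulness excludes. Our upper bound shows that, on admissible skeletons, they can hide a spillover only to a bounded order. Gao et al. (2022) and Daskalakis et al. (2025) give sample bounds for Gaussian networks with equal noise variances. The latter bounds include an inverse fourth power of the edge strength, as Theorem 3 does.

The third is the theory of linear systems and network regression. Bramoullé et al. (2009) identify peer effects from the linear independence of powers of the network matrix, and Lemma 1 plays a similar part here. Hayes and Levin (2024) show that identified peer effects can be inestimable when degrees grow. Both take the roles of cause and outcome as given.

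Several of our tools are also borrowed from this third line. All-pass factors are a known source of observational equivalence in time series (Lippi and Reichlin, 1994). The polynomial in Section 2 is a Butterworth polynomial (Butterworth, 1930), and Claim 1 of Lemma 3 is the standard Riccati construction of a spectral factor. The determinant in Theorem 3 is modeled on the feedback measures of Geweke (1982).

## 8 CONCLUSIONS

With an oracle, raising the hop threshold costs only computation. With data, it raises the exponent of the worst-case sample size. For bounded linear Gaussian models with enough attributes on admissible skeletons, we proved that this exponent is exactly $4\lfloor(g+h)/4\rfloor$. The lower bound carries over to any class of models that contains the linear Gaussian ones. The upper bound shows that, in this setting, the direction of a spillover can be learned without faithfulness.

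Several questions remain. Our upper bound, and our lower bound for $h>2$, use regularity, and variation in degrees may make orientation easier. We have not determined the exponent for schemas with fewer attributes than Theorem 1 requires. It is also open whether an algorithm that is efficient in the number of attributes can attain the optimal rate.
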